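\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{An Unconditional Lower Bound for Block Active-Set and Ascent Methods in Almost-Linear Programming}
\author{Claude}
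\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bach, Disser, Huiberts, and Mosis showed that the active-set method with single-element updates is exponential under every pivot rule when maximizing $(x_1)^{1+\eps}+\vec c^\top\vec x$ over a polytope.
We remove the restriction to single-element updates and the restriction to edge directions.
For every fixed $\gamma>0$, we construct $d$-dimensional polytopes with $O(d)$ facets that force $2^{\Omega(d)}$ iterations even if an iteration may release all but $\gamma d$ active constraints and jump to a global maximizer of the resulting face.
The bound persists if the method may also search along arbitrary feasible lines and curves of bounded degree, and may let its optimality gap grow by an exponential factor.
With $m$ facets the bound is $(m/d)^{\Omega(d)}$, which is optimal up to the constant in the exponent.
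In addition, the earlier bound of $2^d-1$ iterations with $2d$ facets holds without any loss for every feasible-ascent method.

The main ingredient is an extended formulation of a parabola that behaves like an error-correcting code: two points close to the parabola, unless their projections are exponentially close to each other, share only a small fraction of their active constraints.
\end{abstract}

\section{Introduction}

A lower bound that holds for all pivot rules still concerns a single algorithm, and it may disappear as soon as that algorithm is allowed slightly larger steps.
We show that, for almost-linear objectives, an unconditional exponential lower bound survives a far-reaching enlargement of the set of permitted steps.

We study the problem of finding a Karush--Kuhn--Tucker (KKT) point of
\begin{equation*}\tag{$\mathrm{LP}_\eps$}\label{LPeps}
\max\ (x_1)^{1+\eps}+\vec c^\top\vec x\quad\text{subject to}\quad A\vec x\le\vec b,\ x_1\ge0,
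\end{equation*}
where $\eps\in(0,1]$ and $\vec x\in\R^d$.
The textbook active-set method changes its working set by one constraint at a time.
Started at a vertex of~\eqref{LPeps}, it follows edges with positive directional derivative, as the simplex method does for $\eps=0$.
Many other methods are less restricted.
Gradient projection and block active-set methods exchange many constraints at once~\cite{HZ06,MT91}, Frank--Wolfe methods cut through the interior~\cite{FW56}, and local search compares objective values at neighboring vertices regardless of derivatives.

Disser and Mosis~\cite{DM25} gave the first lower bound for the active-set method that is valid for all pivot rules, using polynomial objectives of unbounded degree.
Bach, Disser, Huiberts, and Mosis~\cite{BDHM} then proved that $2^d-1$ iterations are needed for~\eqref{LPeps} on a polytope with $2d$ facets, for every even~$d$.
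To our knowledge, this is the strongest previous result for~\eqref{LPeps}.
It is stated for single-element updates, and its instance does not withstand all of the methods above: the starting vertex is \emph{adjacent} to the optimum.
The objective dips along the connecting edge, so the active-set method may not use it.
However, a method that releases the right constraint and performs an exact line search is done after one step.

\subsection*{Our results}

Our main result concerns $(\gamma,\Lambda)$-\emph{walks}, which are defined in Section~\ref{sec:methods}.
Informally, these are sequences of feasible points whose optimality gap never exceeds $\Lambda$ times the initial one.
Each step either jumps anywhere within a face of dimension at most $(1-\gamma)d$, or follows a curve of such points that crosses no hyperplane more than $\Lambda$ times.
No assumption is made on how the steps are selected or computed.

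\begin{theorem}[Theorem~\ref{thm:main-details}]\label{thm:main}
For every $\gamma\in(0,1)$, there are constants $C>1$ and $\kappa>0$ with the following property.
For all integers $d\ge C$ and $m\ge Cd$, there are a $d$-dimensional polytope $\cP\subseteq\R^d\cap\{\vec x\colon x_1\ge1\}$ with at most $m$ facets, a vertex $\bar{\vec x}$ of $\cP$, and, for every $\eps\in(0,1]$, an objective $f_\eps(\vec x)=(x_1)^{1+\eps}+\vec c_\eps^\top\vec x$ such that, for
\[
\Lambda\coloneqq(m/d)^{\kappa d},
\]
every $(\gamma,\Lambda)$-walk from $\bar{\vec x}$ needs at least $\Lambda$ steps to reach a KKT point, and at least $\Lambda$ steps to halve the optimality gap.
\end{theorem}

The polytope has polynomial encoding length, and so has $\vec c_\eps$ for every fixed rational~$\eps$.
For $m=O(d)$ and $\gamma=1/100$, the theorem gives $2^{\Omega(d)}$ iterations for a method that replaces up to $99\%$ of a basis in every iteration and solves its subproblems to global optimality.

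The result is tight in two respects (Proposition~\ref{prop:upper}).
There always is a walk with $(m/d)^{O(d)}$ steps.
Moreover, if $m=O(d)$ and only $o(d)$ constraints have to be retained, there always is a walk with $2^{o(d)}$ steps.

The constants in Theorem~\ref{thm:main} are poor.
For methods that move along ascent directions, our second result has exactly the parameters of the main theorem of~\cite{BDHM}, and contains that theorem's lower bound as a special case.

\begin{theorem}[Theorem~\ref{thm:cube-details}]\label{thm:cube}
For every $d\ge2$, there are a polytope $\cP\subseteq\R^d\cap\{\vec x\colon x_1\ge1\}$ with $2d$ facets, a vertex $\bar{\vec x}$ of $\cP$, and, for every $\eps\in(0,1]$, an objective $(x_1)^{1+\eps}+\vec c_\eps^\top\vec x$ such that every feasible-ascent method started at $\bar{\vec x}$ needs at least $2^d-1$ steps to reach a KKT point, whatever directions and step lengths it uses.
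\end{theorem}

Both proofs use only that the nonlinear term has positive curvature somewhere.
This determines exactly which smooth nonlinear terms admit such bounds.

\begin{corollary}\label{cor:dichotomy}
Let $g$ be twice continuously differentiable on an open interval, and consider objectives $g(x_1)+\vec c^\top\vec x$.
If $g$ is concave, then an optimum can be reached from every feasible point in one ascent step.
Otherwise, the lower bounds of Theorems~\ref{thm:main} and~\ref{thm:cube} hold for suitable polytopes and vectors~$\vec c$.
\end{corollary}

In particular, our bounds are false for $\eps=0$.
They do not settle whether the simplex method has a polynomial pivot rule.
They also do not apply to methods with infeasible iterates.

Theorem~\ref{thm:main} rests on a new extended formulation (Theorem~\ref{thm:extension}).
Like the one in~\cite{BDHM}, it approximates a parabola to exponential accuracy.
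Its new feature is that the active constraints of a point near the parabola encode the position of that point in a code of large distance.

\subsection*{Further related work}

From~\cite{BDHM} we take the overall plan: approximate a parabola by a projection, add a small drift to a function that vanishes on the parabola, and compress the range of~$x_1$ until the nonlinear term is nearly quadratic.
Our building block is a variant of the deformed products of polygons used there, which go back to Amenta and Ziegler~\cite{AZ99}.
Approximating a conic by repeated folding is due to Ben-Tal and Nemirovski~\cite{BN01}, and the expansion of~$x^2$ into sawtooth functions is used in~\cite{BHH22,Yar17}.
The polytope in Theorem~\ref{thm:cube} is the Klee--Minty cube~\cite{KM72} in the form given by Kitahara and Mizuno~\cite{KM11}.
G\"artner et al.~\cite{GHOT13} showed that Klee--Minty cubes have exponentially large shadows.
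The proof of Theorem~\ref{thm:cube} is short: it turns the sufficient-increase inequality, a standard tool for proving convergence in convex maximization~\cite{JNRS10}, into a lower bound.

Method-independent bounds are known for more complicated objectives.
Jarre~\cite{Jar13} proved that piecewise linear descent paths for Nesterov's Chebyshev--Rosenbrock function, a quartic that is nonlinear in all its variables, need exponentially many segments.
Our treatment of curves exploits a similar oscillation.
Sch\"affer and Yannakakis~\cite{SY91} gave instances of local max-cut on which all improving sequences are exponentially long.
Long paths whose distant parts are far apart in Hamming distance are known as circuit codes~\cite{Kle67}.
Theorem~\ref{thm:extension} realizes a structure of this kind by the active constraints along the shadow of a polytope with few facets.

For linear objectives, monotone edge paths of quasi-polynomial length always exist~\cite{Kal92}, and Natura~\cite{Nat26} recently showed that monotone circuit walks of polynomial length do.
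Recent exponential bounds for linear objectives concern restricted classes of paths~\cite{BX26}, or are measured in the dimension alone~\cite{Bla26}.
Disser and Mosis~\cite{DM26} transferred lower bounds for individual simplex pivot rules to Wolfe's method.

\section{Ascent and block active-set methods}\label{sec:methods}

Let $\cP\subseteq\R^d$ be a $d$-dimensional polytope, let $f$ be continuously differentiable with maximum $f^*$ on~$\cP$, and let $\bar{\vec x}\in\cP$ be the starting point.
A point $\vec x\in\cP$ is a KKT point if and only if $\nabla f(\vec x)^\top(\vec x'-\vec x)\le0$ for all $\vec x'\in\cP$.
We describe algorithms solely by the steps that they are allowed to take.

\medskip\noindent\textbf{Feasible-ascent methods} take \emph{ascent steps}, which lead from $\vec x\in\cP$ to any $\vec x'\in\cP$ with
\[
\nabla f(\vec x)^\top(\vec x'-\vec x)\ge0.
\]
Every iteration of the active-set method of~\cite{BDHM,DM25} is an ascent step.
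So are projected-gradient steps in any metric, Frank--Wolfe steps and away steps, and augmentations along improving circuits.

\medskip\noindent\textbf{Block active-set methods} retain some of the active constraints and move within the face that these define.
We call a step from $\vec x$ to $\vec x'$ a \emph{$\gamma$-face step} if both points lie in a common face of $\cP$ of dimension at most $(1-\gamma)d$.
Equivalently, the constraints that are active at both points have rank at least~$\gamma d$.
Nothing is required of the objective between $\vec x$ and~$\vec x'$.

\medskip
The following definition combines both kinds of steps, and adds curvilinear and non-monotone searches.

\begin{definition}\label{def:walk}
Let $\gamma\in(0,1)$ and $\Lambda\ge1$.
A point $\vec x\in\cP$ is \emph{admissible} if
\[
f^*-f(\vec x)\le\Lambda\,(f^*-f(\bar{\vec x})).
\]
A \emph{curve step} leads along a continuous curve of admissible points on which no affine function changes its sign more than $\Lambda$ times.
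A \emph{$(\gamma,\Lambda)$-walk} is a sequence of admissible points that starts at $\bar{\vec x}$ and in which every step is a $\gamma$-face step or a curve step.
\end{definition}

Polygonal paths with at most $\Lambda$ segments and polynomial arcs of degree at most $\Lambda$ satisfy the condition on sign changes.
If $f$ is convex on~$\cP$, then $f$ is nondecreasing along the segment of an ascent step, so every feasible-ascent method produces a $(\gamma,\Lambda)$-walk.

The next observation limits what a lower bound for such walks can achieve.

\begin{proposition}\label{prop:upper}
Let $\cP$ have $m$ facets, let $f$ be convex, let $\bar{\vec x}$ be a vertex, and let $(1-\gamma)d\ge1$.
Then some $(\gamma,1)$-walk reaches a KKT point in at most $\binom{m}{\lceil\gamma d\rceil}$ steps.
\end{proposition}
\begin{proof}
At a vertex that is not a KKT point, some edge has positive directional derivative, and by convexity it leads to a better vertex.
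Hence an improving edge path leads from $\bar{\vec x}$ to a KKT point.
Take a shortest subsequence of its vertices, with the same endpoints, in which any two consecutive vertices lie in a common face of dimension $d-\lceil\gamma d\rceil\ge1$.
By minimality, no face serves for two steps.
There are at most $\binom{m}{\lceil\gamma d\rceil}$ faces of this dimension.
\end{proof}

\section{An unconditional exponential lower bound for block active-set and ascent methods}\label{sec:bound}

We construct a polytope with linear functions $s\in[0,1]$ and $y\ge s^2$, where $y$ can be exponentially close to $s^2$ for every value of~$s$.
The objective is essentially $s^2-y+\eta s$ for a tiny $\eta>0$.
It confines all admissible points to a thin strip above the parabola, and all KKT points have $s\approx1$.
It remains to ensure that no single step within the strip changes $s$ by much.

In a folding construction, the active constraints of a point near the parabola record the digits of $s$ in a reflected Gray code.
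This is not enough for us, since changing one leading digit moves $s$ far.
We therefore fold several multiples $\alpha_1s,\dots,\alpha_rs$ side by side.
For suitable multipliers, every noticeable change of $s$ changes most of the digits of these $r$ numbers.

One difficulty remains.
The drift $\eta$ has to be large enough to rule out KKT points along the way, and the strip then is so wide that the least significant digits are not determined by~$s$.
A method could keep the corresponding constraints active throughout.
We make these constraints few by writing the low-order part of each number in a much larger base.

\subsection{An error-correcting extended formulation of a parabola}\label{sec:extension}

Let $\sigma(p)\coloneqq\dist(p,2\Z)\in[0,1]$ be the sawtooth function.
It is even and $1$-Lipschitz, and $\sigma(i)\in\{0,1\}$ is the parity of an integer~$i$.
Since $\sigma(p)\in\pm p+2\Z$, we have
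\begin{equation}\label{eq:compose}
\sigma(B\,\sigma(p))=\sigma(Bp)\qquad\text{for all }B\in\Z,\ p\in\R.
\end{equation}

For an integer $B\ge2$, a \emph{block with base $B$} and input $v\in[0,1]$ consists of two variables $u,w$ and the $B+4$ constraints
\begin{align}
&w-2iBv+i^2+\sigma(i)(2u-1)\ge0\qquad\text{for }i\in\{0,\dots,B\},\label{eq:digit}\\
&0\le u\le1,\qquad w\le2B^2.\label{eq:bounds}
\end{align}
These are linear in $(v,u,w)$.
We call~\eqref{eq:digit} the \emph{digit constraints}, and define the \emph{defect} of the block as
\[
G\coloneqq w-B^2v^2+u^2.
\]

\begin{lemma}\label{lem:block}
Let $v\in[0,1]$.
\begin{enumerate}
\item Every feasible $(u,w)$ satisfies $G\ge(u-\sigma(Bv))^2$.
\item The pair $(u,w)$ with $u=\sigma(Bv)$ and $G=0$ is feasible.
\item If digit constraint $i$ is active at a feasible pair, then $|Bv-i|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p\coloneqq Bv$.
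Since $\sigma(i)^2=\sigma(i)$, digit constraint $i$ is equivalent to
\begin{equation}\label{eq:digit2}
G\ge(u-\sigma(i))^2-(p-i)^2.
\end{equation}
For (i), choose two consecutive integers in $\{0,\dots,B\}$ that enclose~$p$.
The even one has distance $\sigma(p)$ from~$p$, and the odd one has distance $1-\sigma(p)$.
Thus
\[
G\ge u^2-\sigma(p)^2\qquad\text{and}\qquad G\ge(1-u)^2-(1-\sigma(p))^2.
\]
As $a^2-b^2\ge(a-b)^2$ for $a\ge b\ge0$, the first inequality gives the claim if $u\ge\sigma(p)$, and the second one gives it otherwise.

For (ii), inequality~\eqref{eq:digit2} holds because $\sigma$ is $1$-Lipschitz, and $w=p^2-u^2\le B^2$.
For (iii), equality in~\eqref{eq:digit2} and $G\ge0$ yield $(p-i)^2\le(u-\sigma(i))^2\le1$.
\end{proof}

For the rest of this subsection, we fix integers
\begin{equation}\label{eq:parameters}
r\ge15,\qquad N\ge(17r)^4,\qquad d\ge5r^3,
\end{equation}
and set
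\[
k\coloneqq\left\lfloor\frac{d-1}{2r(r+1)}\right\rfloor,\qquad n\coloneqq rk,\qquad M\coloneqq N^{4n}.
\]
Since $5r^3\ge4r(r+1)^2+1$, we have $k\ge2(r+1)$.
We first choose the multipliers.

\begin{lemma}\label{lem:code}
There are $\alpha_1,\dots,\alpha_r\in[1/2,1]$, each an integer multiple of $N^{-n-1}/2$, such that, for every real $z\in[N^{-k},2]$, fewer than $2n$ pairs $(j,\ell)$ with $1\le j\le r$ and $k<\ell\le n$ satisfy
\[
\sigma(N^\ell\alpha_jz)\le4/N.
\]
\end{lemma}
\begin{proof}
Draw $\alpha_1,\dots,\alpha_r$ independently and uniformly from $[1/2,1]$.
The set
\[
E_\ell\coloneqq\{\beta\in\R\colon\sigma(N^\ell\beta)\le6/N\}
\]
consists of intervals of length $12N^{-\ell-1}$ centered at the multiples of $2N^{-\ell}$.
An interval of length $\lambda\ge4N^{-\ell}$ meets at most $\lambda N^\ell/2+2\le\lambda N^\ell$ of them.
These have total length at most $12\lambda/N$, and each of them has length at least $4N^{-\ell'}$ for every $\ell'>\ell$.

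Fix $z\in[N^{-k},2]$ and an index~$j$.
The number $\alpha_jz$ is uniform on an interval of length $z/2\ge4N^{-k-1}$.
Given $I\subseteq\{k+1,\dots,n\}$, we apply the above covering to the elements of $I$ in increasing order and obtain
\[
\Pr[\alpha_jz\in E_\ell\text{ for all }\ell\in I]\le(12/N)^{|I|}.
\]
By independence, any $2n$ given pairs $(j,\ell)$ all satisfy $\alpha_jz\in E_\ell$ with probability at most $(12/N)^{2n}$.

Let $Z$ be the set of integer multiples of $N^{-n-1}$ in $[N^{-k},2]$, so that $|Z|\le2N^{n+1}$.
Using $6er\le17r\le N^{1/4}$, the probability that some $z\in Z$ has $2n$ such pairs is at most
\[
2N^{n+1}\binom{rn}{2n}\Bigl(\frac{12}{N}\Bigr)^{2n}
\le2N^{n+1}\Bigl(\frac{6er}{N}\Bigr)^{2n}
\le2N^{1-n/2}<1.
\]
Fix multipliers for which this does not happen, and round each of them to a nearest multiple of $N^{-n-1}/2$, which again lies in $[1/2,1]$.
For $\ell\le n$ and $z\le2$, the rounding changes $N^\ell\alpha_jz$ by at most $1/N$.
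Replacing $z$ by a nearest element of $Z$ changes it by at most another $1/N$.
Hence every pair counted in the statement satisfies the condition with $6/N$ for the unrounded multipliers and this element of~$Z$.
\end{proof}

We now define the polytope $\cQ\subseteq\R^d$.
Its first coordinate is $s$, subject to $0\le s\le1$.
For each $j\in\{1,\dots,r\}$, there is a chain of $n+k$ blocks.
Block $(j,\ell)$ has variables $u_{j,\ell},w_{j,\ell}$, input $u_{j,\ell-1}$, where $u_{j,0}\coloneqq\alpha_js$, and base
\[
B_\ell\coloneqq\begin{cases}N&\text{if }1\le\ell\le n,\\ N^{3r}&\text{if }n<\ell\le n+k.\end{cases}
\]
This accounts for $1+2r(r+1)k$ coordinates.
The remaining ones, fewer than $2r(r+1)\le n$ in number, are padding coordinates and are only required to lie in $[0,1]$.

Let $M_\ell\coloneqq B_1\cdots B_\ell$, so that $M_\ell=N^\ell$ for $\ell\le n$ and $M_{n+k}=M$.
With $S\coloneqq\sum_j\alpha_j^2\in[r/4,r]$, define the linear function
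\[
y\coloneqq\frac1S\sum_{j=1}^r\Bigl(\sum_{\ell=1}^{n+k}\frac{w_{j,\ell}}{M_\ell^2}+\frac{u_{j,n+k}}{M^2}\Bigr),
\]
and let $\Gamma\coloneqq y-s^2$ be the height above the parabola.
We call a point of $\cQ$ \emph{low} if $\Gamma\le9N^k/M$.

\begin{theorem}\label{thm:extension}
The set $\cQ$ is a $d$-dimensional polytope with at most $dN^{3r}$ facets, the origin is one of its vertices, and the following hold.
\begin{enumerate}
\item We have $\Gamma\ge0$ on $\cQ$, and every value $s\in[0,1]$ is attained by a point with $\Gamma\le M^{-2}$.
\item If $\vec x,\vec x'$ are low and $|s(\vec x)-s(\vec x')|\ge N^{-k}$, then fewer than $15d/r$ constraints are active at both points.
\item Along every continuous curve of low points joining two such points, the function $u_{1,n}-1/2$ changes its sign more than $N^k$ times.
\end{enumerate}
\end{theorem}
\begin{proof}
Digit constraint $0$ reads $w\ge0$, so $\cQ$ is bounded and lies in the nonnegative orthant.
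By Lemma~\ref{lem:block}(ii) it contains the origin, which is therefore a vertex.
By~\eqref{eq:digit2}, all constraints are strict if $B_\ell^2+1<w_{j,\ell}<2B_\ell^2$ and all other coordinates lie in $(0,1)$.
Thus $\cQ$ is full-dimensional.
A block has two coordinates and at most $N^{3r}+4$ constraints, and every other coordinate has two constraints.
This gives at most $dN^{3r}$ constraints in total.

For (i), let $G_{j,\ell}$ be the defect of block $(j,\ell)$.
We have
\[
\frac{G_{j,\ell}}{M_\ell^2}=\frac{w_{j,\ell}}{M_\ell^2}-\frac{u_{j,\ell-1}^2}{M_{\ell-1}^2}+\frac{u_{j,\ell}^2}{M_\ell^2},
\]
where $M_0=1$.
The squares telescope, and we get
\begin{equation}\label{eq:height}
\Gamma=\frac1S\sum_{j=1}^r\Bigl(\sum_{\ell=1}^{n+k}\frac{G_{j,\ell}}{M_\ell^2}+\frac{u_{j,n+k}(1-u_{j,n+k})}{M^2}\Bigr).
\end{equation}
All terms are nonnegative by Lemma~\ref{lem:block}(i).
Given $s$, Lemma~\ref{lem:block}(ii) provides a point at which all defects vanish.
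There, $\Gamma\le r/(4SM^2)\le M^{-2}$.

Next, we show that every low point satisfies
\begin{equation}\label{eq:tube}
e_{j,\ell}\coloneqq\bigl|u_{j,\ell}-\sigma(N^\ell\alpha_js)\bigr|\le1/N\qquad\text{for all $j$ and }0\le\ell\le n.
\end{equation}
Let $\theta\coloneqq3\sqrt r\,N^{k/2-2n}$.
By~\eqref{eq:height}, we have $G_{j,\ell}\le SN^{2\ell}\Gamma\le(\theta N^\ell)^2$ for $1\le\ell\le n$.
Lemma~\ref{lem:block}(i) and~\eqref{eq:compose} now give $e_{j,\ell}\le\theta N^\ell+Ne_{j,\ell-1}$.
Since $e_{j,0}=0$, it follows that
\[
e_{j,\ell}\le\ell\theta N^\ell\le n\theta N^n\le3n^2N^{k/2-n}\le3n^2N^{-n/2-1}\le1/N,
\]
where we used $r\le n$, $k+2\le n$, and $3n^2\le N^{n/2}$.
This proves~\eqref{eq:tube}.
The same estimate shows that $G_{j,\ell}\le1$, and hence
\begin{equation}\label{eq:w}
w_{j,\ell}\le N^2+1<2N^2\qquad\text{for }1\le\ell\le n.
\end{equation}

For (ii), we mark the coordinates of $\vec x'$ by a prime.
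Call a pair $(j,\ell)$ with $0\le\ell\le n$ \emph{close} if $|u_{j,\ell}-u'_{j,\ell}|\le2/N$.
For a close pair, \eqref{eq:tube} gives $|\sigma(N^\ell\alpha_js)-\sigma(N^\ell\alpha_js')|\le4/N$.
As $\sigma(p)\in\pm p+2\Z$, this implies
\[
\sigma(N^\ell\alpha_jz)\le4/N\qquad\text{for }z=|s-s'|\text{ or for }z=s+s'.
\]
Both values of $z$ lie in $[N^{-k},2]$.
By Lemma~\ref{lem:code}, fewer than $4n$ pairs with $\ell>k$ are close.
There are $r(k+1)\le2n$ pairs with $\ell\le k$, so at most $6n$ pairs are close.

We count the constraints that are active at both points, which we call \emph{shared}.
By Lemma~\ref{lem:block}(iii), at most three digit constraints of a block are active at any point.
Consider first a block $(j,\ell)$ with $\ell\le n$.
If one of its digit constraints is shared, then $(j,\ell-1)$ is close, again by Lemma~\ref{lem:block}(iii).
At most one bound on $u_{j,\ell}$ is shared, and if one is, then $(j,\ell)$ is close.
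The upper bound on $w_{j,\ell}$ is inactive by~\eqref{eq:w}.
Together, these blocks have at most $(3+1)\cdot6n=24n$ shared constraints.
Each of the $rk=n$ blocks with $\ell>n$ has at most five.
The padding coordinates contribute at most $n$, and no bound on $s$ is shared because $s\ne s'$.
The total is at most $30n$, which is less than $15d/r$ since $d>2rn$.

For (iii), the values of $N^n\alpha_1s$ at the two ends of the curve differ by at least $N^{n-k}/2\ge N^k+3$.
By continuity, the curve passes, in order, through $N^k+2$ points at which $N^n\alpha_1s$ takes consecutive integer values.
By~\eqref{eq:tube}, the coordinate $u_{1,n}$ is alternately at most $1/N$ and at least $1-1/N$ at these points.
\end{proof}

\subsection{Block active-set methods on the extended parabola}\label{sec:objective}

We construct the objective for a general nonlinear term~$g$, following the compression idea of~\cite{BDHM}.
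For $\xi\in(0,1)$ and $\delta>0$, we say that a twice continuously differentiable function $g$ is \emph{$\xi$-quadratic} on $[a,a+\delta]$ if $g''(a)>0$ and
\[
|g''(x)/g''(a)-1|\le\xi\qquad\text{for all }x\in[a,a+\delta].
\]
Every non-concave $g$ has such an interval for every~$\xi$, by continuity of~$g''$.
For $g(x)=x^{1+\eps}$ and $x\in[1,1+\xi]$, we have $g''(x)/g''(1)=x^{\eps-1}\in[1-\xi,1]$.
Hence
\begin{equation}\label{eq:power}
x^{1+\eps}\text{ is $\xi$-quadratic on }[1,1+\xi]\text{ for all }\eps\in(0,1].
\end{equation}

Consider any polytope on which the first coordinate $s$ lies in $[0,1]$ and a linear function $y$ satisfies $\Gamma\coloneqq y-s^2\ge0$.
Let $g$ be $\xi$-quadratic on $[a,a+\delta]$, let $\eta>0$, and define
\begin{equation}\label{eq:F}
F\coloneqq q(s)+\eta s-y,\qquad\text{where}\quad q(s)\coloneqq\frac{2\bigl(g(a+\delta s)-g(a)-g'(a)\delta s\bigr)}{g''(a)\delta^2}.
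\end{equation}
Let $T$ be the affine map that replaces the first coordinate $s$ by $x_1\coloneqq a+\delta s$.
In the new coordinates, $\frac12g''(a)\delta^2F$ equals $g(x_1)+\vec c^\top\vec x$ plus a constant, for some vector~$\vec c$.
KKT points, ascent steps, $(\gamma,\Lambda)$-walks, and ratios of optimality gaps are not affected by an affine change of coordinates or by a positive affine rescaling of the objective.
We may therefore analyze $F$ in the original coordinates.

\begin{lemma}\label{lem:objective}
The function $F$ is convex on the polytope.
For all feasible $\vec x,\vec x'$ and $\Delta\coloneqq s(\vec x')-s(\vec x)$, we have
\begin{enumerate}
\item $(\eta-\xi)s(\vec x)-\Gamma(\vec x)\le F(\vec x)\le(\eta+\xi)s(\vec x)-\Gamma(\vec x)$,
\item $\nabla F(\vec x)^\top(\vec x'-\vec x)\ge(\eta-2\xi)\Delta-\Delta^2-\Gamma(\vec x')$, provided that $\Delta\ge0$,
\item $F(\vec x')-F(\vec x)\ge\nabla F(\vec x)^\top(\vec x'-\vec x)+(1-\xi)\Delta^2$.
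\end{enumerate}
\end{lemma}
\begin{proof}
We have $q(0)=q'(0)=0$ and $|q''-2|\le2\xi$ on $[0,1]$.
This gives convexity and, by Taylor's theorem, (iii).
It also gives $|q'(s)-2s|\le2\xi$ and $|q(s)-s^2|\le\xi s$.
The latter implies (i), because $F=q(s)-s^2+\eta s-\Gamma$.
For (ii), write $s=s(\vec x)$.
Since $y(\vec x')-y(\vec x)=2s\Delta+\Delta^2+\Gamma(\vec x')-\Gamma(\vec x)$, we obtain
\[
\nabla F(\vec x)^\top(\vec x'-\vec x)=(q'(s)-2s+\eta)\Delta-\Delta^2+\Gamma(\vec x)-\Gamma(\vec x'),
\]
and $\Gamma(\vec x)\ge0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main-details}
Let $\gamma\in(0,1)$, and set $r\coloneqq\lceil15/\gamma\rceil$, $C\coloneqq(17r)^{12r}$, and $\kappa\coloneqq1/(24r^3)$.
For $d\ge C$ and $m\ge Cd$, let $\cQ$ be the polytope of Theorem~\ref{thm:extension} with $N\coloneqq\lfloor(m/d)^{1/(3r)}\rfloor$, and let $F$ be given by~\eqref{eq:F} with $\xi\coloneqq1/M$ and $\eta\coloneqq8/M$.
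Then $\cQ$ has at most $m$ facets.
For $\Lambda\coloneqq(m/d)^{\kappa d}$, every $(\gamma,\Lambda)$-walk from the origin to a KKT point, or to a point with at most half the initial optimality gap, has at least $\Lambda$ steps.
\end{theorem}
\begin{proof}
The conditions~\eqref{eq:parameters} hold, and $\cQ$ has at most $dN^{3r}\le m$ facets.
Moreover, $N\ge(m/d)^{1/(6r)}$ and $k-1\ge(d-1)/(3r^2)-2\ge d/(4r^2)$, so that
\begin{equation}\label{eq:Lambda}
1\le\Lambda\le N^{k-1}.
\end{equation}
At the origin, $F=0$.
By Lemma~\ref{lem:objective}(i) and Theorem~\ref{thm:extension}(i), the maximum $F^*$ of $F$ satisfies
\[
6/M\le7/M-M^{-2}\le F^*\le9/M.
\]

First, the walk ends at a point with $s\ge1/3$.
Indeed, a point with $F\ge F^*/2\ge3/M$ has $s\ge1/3$, because $F\le9s/M$.
If $s(\vec x)<1/3$, then Theorem~\ref{thm:extension}(i) provides a point $\vec x'$ with $s(\vec x')=s(\vec x)+2/M$ and $\Gamma(\vec x')\le M^{-2}$.
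Lemma~\ref{lem:objective}(ii) yields
\[
\nabla F(\vec x)^\top(\vec x'-\vec x)\ge(12-4-1)M^{-2}>0,
\]
so $\vec x$ is not a KKT point.

Second, every admissible point $\vec x$ is low.
It satisfies $F(\vec x)\ge-(\Lambda-1)F^*$, and Lemma~\ref{lem:objective}(i) gives
\[
\Gamma(\vec x)\le9/M-F(\vec x)\le9\Lambda/M\le9N^k/M.
\]

Third, every step changes $s$ by less than $N^{-k}$.
For a $\gamma$-face step, at least $\gamma d\ge15d/r$ constraints are active at both endpoints, so this follows from Theorem~\ref{thm:extension}(ii).
For a curve step, it follows from Theorem~\ref{thm:extension}(iii) and $\Lambda\le N^k$.

Consequently, the walk has more than $N^k/3$ steps, which is at least $\Lambda$ by~\eqref{eq:Lambda}.
\end{proof}

Theorem~\ref{thm:main} follows with $\cP\coloneqq T(\cQ)$ for $a=1$ and $\delta=\xi$.
By~\eqref{eq:power}, the same polytope serves for all~$\eps$.
All of its data are rational numbers with $O(d\log m)$ bits.
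The same holds for $\vec c_\eps$ if $\eps$ is a fixed rational number, since $g'(1)=1+\eps$ and $g''(1)=\eps(1+\eps)$.

\subsection{Ascent methods on a cube}\label{sec:cube}

Against ascent steps no error correction is needed.
By Lemma~\ref{lem:objective}(iii), an ascent step that changes $s$ by $\Delta$ gains at least about $\Delta^2$ in objective value, and very little gain is available in total.

\begin{lemma}\label{lem:ascent}
Let $H$ be a positive integer and $h\coloneqq1/H$.
Suppose that $(s,y)$ maps a polytope onto $\conv\{(ih,(ih)^2)\colon i=0,\dots,H\}$, and let $F$ be given by~\eqref{eq:F} with $\xi\coloneqq h^2/8$ and $\eta\coloneqq h+3\xi$.
Then at least $H$ ascent steps are needed to get from a point with $s=y=0$ to a KKT point.
\end{lemma}
\begin{proof}
If $s(\vec x)<1$, there is a feasible point $\vec x'$ with $\Gamma(\vec x')=0$ and $\Delta=s(\vec x')-s(\vec x)\in(0,h]$.
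Lemma~\ref{lem:objective}(ii) gives $\nabla F(\vec x)^\top(\vec x'-\vec x)\ge\xi\Delta>0$.
Hence all KKT points have $s=1$.

Suppose that $K$ ascent steps lead to a KKT point, and that they change $s$ by $\Delta_1,\dots,\Delta_K$.
The initial value of $F$ is $0$, and its final value is at most $\eta+\xi=h+4\xi$ by Lemma~\ref{lem:objective}(i).
The Cauchy--Schwarz inequality and Lemma~\ref{lem:objective}(iii) yield
\[
1=\Bigl(\sum_{i=1}^K\Delta_i\Bigr)^2\le K\sum_{i=1}^K\Delta_i^2\le K\,\frac{h+4\xi}{1-\xi}.
\]
Therefore
\[
K\ge H\,\frac{1-h^2/8}{1+h/2}>H(1-h)=H-1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cube-details}
For every $d\ge2$, there is a combinatorial $d$-cube in $\R^d$ that satisfies the hypothesis of Lemma~\ref{lem:ascent} with $H=2^d-1$.
On this cube, $2^d-1$ ascent steps are needed to get from one of the vertices to a KKT point of~$F$.
\end{theorem}
\begin{proof}
With $t_0\coloneqq0$, consider the Klee--Minty cube
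\[
t_{i-1}\le t_i\le2^i-1-t_{i-1}\qquad\text{for }i\in\{1,\dots,d\}.
\]
By induction, $0\le t_i\le2^i-1$, so the two bounds on $t_i$ never coincide.
The vertices are thus obtained by making one of the two bounds active for each~$i$.
Again by induction, $t_i$ takes exactly the values $0,\dots,2^i-1$ at the vertices.
Use $s\coloneqq ht_d$ as the first coordinate in place of~$t_d$, and let $y\coloneqq h^2\sum_{i=1}^d(2^i-1)(t_i-t_{i-1})$.
Then
\[
y-s^2=h^2\sum_{i=1}^d(t_i-t_{i-1})(2^i-1-t_{i-1}-t_i),
\]
which vanishes at every vertex.
Hence $(s,y)$ has the required image, and Lemma~\ref{lem:ascent} applies with the origin as the starting vertex.
\end{proof}

Applying $T$ and~\eqref{eq:power} as before proves Theorem~\ref{thm:cube}.
The bound is exact for this instance, because an improving edge path visits each of the $2^d$ vertices at most once.

Theorems~\ref{thm:main-details} and~\ref{thm:cube-details} apply to every non-concave~$g$, which gives the second part of Corollary~\ref{cor:dichotomy}.
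For the first part, let $f$ be concave with maximizer~$\vec x^*$.
Then $\nabla f(\vec x)^\top(\vec x^*-\vec x)\ge f(\vec x^*)-f(\vec x)\ge0$ for every feasible~$\vec x$, so the step from $\vec x$ to $\vec x^*$ is an ascent step.

\section{Future research}

In~\cite{BDHM}, the monotone diameter of a polytope is shown to be exponential for almost-linear objectives when an edge counts as improving only if its directional derivative is positive.
It is also natural to direct every edge towards its better endpoint.
Their polytope then has a path of length one from the starting vertex to the optimum.
Theorem~\ref{thm:main} gives an exponential bound under this more permissive convention as well.

\begin{corollary}
For every $\eps\in(0,1]$ and all large~$d$, there are a $d$-dimensional polytope with $O(d)$ facets, a vertex~$\bar{\vec x}$, and an objective $(x_1)^{1+\eps}+\vec c^\top\vec x$ with the following property.
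Every edge path from $\bar{\vec x}$ to a vertex without a better neighbor has length $2^{\Omega(d)}$, unless it visits a vertex that is worse than~$\bar{\vec x}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\gamma=1/2$ and $m=\lceil Cd\rceil$.
Edges are $\gamma$-face steps, and by convexity a vertex without a better neighbor is a KKT point.
\end{proof}

Our bounds leave the dependence on $\gamma$ open.
When $m/d$ is large in terms of~$\gamma$, Theorem~\ref{thm:main-details} gives $(m/d)^{\Omega(\gamma^3d)}$ steps, whereas Proposition~\ref{prop:upper} gives $(m/d)^{O(\gamma d)}$.

\begin{question}
Are there almost-linear programs on which every $(\gamma,1)$-walk from some vertex to a KKT point needs $(m/d)^{\Omega(\gamma d)}$ steps, with an absolute constant in the exponent, whenever $d$ and $m/d$ are large in terms of~$\gamma$?
\end{question}

\end{document}
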